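# Neural temporal-difference learning can have no useful fixed point at any width or depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning, gradient-TD methods and fitted value iteration all search for a fixed point of the Bellman operator followed by a projection. For linear models trained on-policy, this fixed point always exists and is nearly optimal. We show that for neural networks it need not exist, whatever their size. We construct one rapidly mixing Markov reward process on which every TD fixed point of every ReLU, tanh, sigmoid, softplus or SiLU network is a constant function. On the same process, the fixed-point equation of fitted value iteration has no solution at all. Both results hold for every discount factor in $(0,1)$ and every trace parameter $\lambda<1$, and both have versions that survive perturbations of the process. For shallow ReLU networks without biases we give an exact criterion. A level set of the conserved quantities of training contains a TD fixed point for every process with no mass on hyperplanes if and only if its Euler characteristic is nonzero.

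## 1 Introduction

In supervised learning, the goal of training is to minimize a loss, and a minimizer exists over any bounded closed set of weights. Value estimation in reinforcement learning has a different kind of goal. Its regression targets are computed from the model itself, so one looks for a model that reproduces itself when fitted to its own targets. The existence of such a model has to be proved.

For linear models and on-policy data, Tsitsiklis and Van Roy [18] proved that it exists and that its error is within a constant factor of the best achievable. With neural networks, the same goal underlies TD learning [16], nonlinear gradient-TD [10] and fitted value iteration [12]. Much effort has gone into algorithms that reach a fixed point reliably. To our knowledge, the prior question has remained open:

> *In on-policy evaluation, does a sufficiently large neural network always have a fixed point close to the true value function?*

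We answer it negatively. The set of networks with a given architecture is closed under rotations of the input. If the environment drifts along such a rotation, the Bellman operator pushes the network in the same direction, and only a rotation-invariant network can be at rest. With the usual activations, a finite network is rotation-invariant only if it is constant.

**Main contributions.**

1. We give a single process on which standard networks of all widths and depths have no nonconstant TD fixed point and no projected fixed point (Theorem 1).
2. We show that, for bounded weights, projected fixed points are absent on an open set of processes that includes finite-state ones. There, exact fitted value iteration fails to converge from every starting point (Theorem 2 and Corollary 1).
3. We show that all TD fixed points of a ReLU network remain nearly constant under small smooth perturbations of the process, with no bound on the weights (Theorem 3).
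4. We prove that, for shallow ReLU networks without biases, existence is decided by an Euler characteristic (Theorem 4).

## 2 Related work

De Farias and Van Roy [5] studied the existence of fixed points for linear models in control, where greedy action selection can remove them. Our setting has a fixed policy and on-policy data, so the linear theory [18] has no such difficulty. The spiral of [18] is a nonlinear model without a fixed point, but it is a curve designed for that purpose. Brandfonbrener and Bruna [2] generalize it and show that homogeneous models, including ReLU networks, exclude its outward drift. They do not obtain a fixed point. Ollivier [15] shows that TD is a gradient method when the chain is reversible.

Positive results for networks either avoid exact fixed points or need further hypotheses. Cai et al. [3] work with a stationary point of the linearized network, and Tian et al. [17] bound the time-averaged error of projected TD. Agazzi and Lu [1] obtain a fixed point in the lazy regime under rank conditions on the Jacobian. They also show that fixed points are optimal in the infinite-width mean-field regime, under technical assumptions. Settai et al. [14] prove convergence for noisy mean-field TD. Our result shows that, at finite width, size alone cannot replace such hypotheses.

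Differentiating along a symmetry to constrain a learning rule is a standard technique for gradient flow [4, 8, 20]. Nurisso et al. [13] compute the Betti numbers of the resulting invariant sets for shallow ReLU networks, and we use their formula in Section 6. That asymmetric interactions can set a symmetry-breaking pattern in motion is familiar from ring attractors [19] and non-reciprocal physics [6].

## 3 Setup and preliminaries

### 3.1 Policy evaluation

A Markov reward process consists of a compact state space $\mathcal X\subset\mathbb R^d$, a transition operator $P$ with stationary law $\mu$, and a bounded reward $r$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $|\cdot|$ for Euclidean norms. Means, covariances and the standard deviation $\mathrm{sd}$ refer to $\mu$.

Fix $\gamma\in(0,1)$ and $\lambda\in[0,1)$. The value function is $V^*=(I-\gamma P)^{-1}r$, and the TD($\lambda$) operator is

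$$
TV=\tilde r+GV,\qquad \tilde r=(I-\gamma\lambda P)^{-1}r,\qquad G=\gamma(1-\lambda)(I-\gamma\lambda P)^{-1}P .
$$

Since $\|P\|\le1$, we have $\|G\|\le\gamma$. For $\lambda=0$, $TV=r+\gamma PV$.

### 3.2 Networks

We consider fully connected networks with $L\ge1$ hidden layers of arbitrary widths,

$$
h_1=\sigma(Wx+b_1),\qquad h_j=\sigma(W_jh_{j-1}+b_j),\qquad V_\theta(x)=a\cdot h_L+a_0 .
$$

We call a network *standard* in each of the following cases.

- **(N1)** $\sigma(t)=\max\{t,\alpha t\}$ with $0\le\alpha<1$, and $L$ is arbitrary.
- **(N2)** $\sigma$ is tanh, the sigmoid, softplus or SiLU, and $L$ is arbitrary.
- **(N3)** $\sigma$ is any non-affine, Lipschitz, real-analytic function, such as GELU, and $L=1$.

In case (N1), $\nabla_\theta V_\theta$ is computed by backpropagation with any fixed value of $\sigma'(0)$. For $B\in(0,\infty]$, let $\mathcal F_B=\{V_\theta:|\theta|\le B\}$.

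### 3.3 Two notions of fixed point

**Definition 1 (TD fixed point).** A parameter $\theta$ is a TD fixed point if the expected TD update vanishes:

$$
F(\theta):=\mathbb E_\mu\big[(TV_\theta-V_\theta)\,\nabla_\theta V_\theta\big]=0 .
$$

These are the equilibria of the TD flow $\dot\theta=F(\theta)$, with or without an invertible preconditioner. For $\lambda=0$, they are also the zeros of the objective of nonlinear gradient-TD [10].

**Definition 2 (Projected fixed point).** A function $V\in\mathcal F_B$ is a projected fixed point in $\mathcal F_B$ if it minimizes $\|f-TV\|$ over $f\in\mathcal F_B$.

These are the fixed points of exact fitted value iteration,

$$
V_{n+1}\in\operatorname*{arg\,min}_{f\in\mathcal F_B}\|f-TV_n\| .\tag{1}
$$

For unconstrained linear models, the two notions coincide.

## 4 Non-existence of fixed points

**A drifting environment.** Let $d\ge2$. Write $x=y\in\mathbb R^d$ if $d$ is even, and $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ if $d$ is odd. Let $J$ be the skew-symmetric matrix that sends $y$ to $(-y_2,y_1,-y_4,y_3,\dots)$ and $z$ to $0$. Then $e^{sJ}$ rotates each coordinate pair of $y$ by the angle $s$.

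**Definition 3 (Rotor process).** The state space is $\mathcal X=\{1\le|y|\le2,\ |z|\le1\}$ and the reward is $r(x)=|y|^2$. With probability $1/2$, the next state is uniform on $\mathcal X$. Otherwise it is $e^{SJ}x$, where $S$ is exponential with mean one.

The stationary law is uniform, and the chain is within $2^{-n}$ of it in total variation after $n$ steps. The value function is the quadratic

$$
V^*=\frac{r-\mathbb Er}{1-\gamma/2}+\frac{\mathbb Er}{1-\gamma}.
$$

**The update along a rotation.** Let $DV(x)=\nabla V(x)\cdot Jx$ be the angular derivative. Decompose $V=\sum_{k\in\mathbb Z}V_k$ into its orthogonal Fourier components, which satisfy $V_k(e^{sJ}x)=e^{iks}V_k(x)$. The rotation average of $V$ is $\bar V=V_0$.

Let $\xi(\theta)$ be the direction in parameter space whose $W$-component is $WJ$ and whose other components vanish. It is the velocity of the parameters when the input is rotated.

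**Lemma 1.** *On the rotor process, put $q=1-\gamma\lambda/2$ and $\kappa=\gamma(1-\lambda)/4$. Every Lipschitz function $V$ satisfies*

$$
\Omega(V):=\langle TV-V,DV\rangle=2\kappa\sum_{k\in\mathbb Z}\frac{k^2}{q^2+k^2}\|V_k\|^2\ \ge\ \kappa\|V-\bar V\|^2 .\tag{2}
$$

*Moreover, $F(\theta)\cdot\xi(\theta)=\Omega(V_\theta)$ for every standard network.*

A fixed point must therefore be rotation-invariant. The next lemma shows how restrictive this is.

**Lemma 2.** *If a standard network satisfies $V_\theta=\bar V_\theta$ on $\mathcal X$, then its restriction to $\mathcal X$ does not depend on $y$.*

The two lemmas, proved in Appendices B.1 and B.2, lead to our main result.

**Theorem 1.** *Consider the rotor process in any dimension $d\ge2$, with any $\gamma\in(0,1)$ and $\lambda\in[0,1)$. For every standard architecture:*

1. *every TD fixed point computes the constant $\mathbb Er/(1-\gamma)$ on $\mathcal X$;*
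2. *there is no projected fixed point in $\mathcal F_\infty$.*

The proof is in Appendix B.3.

**Consequences.** Every TD fixed point has error exactly $\mathrm{sd}(V^*)$. In contrast, the best approximation error of a shallow network tends to zero with its width [9]. The linear error bound of [18] thus has no analogue for networks, even if one may choose the best fixed point and an arbitrarily large constant factor.

Weight decay does not help, because $\theta\cdot\xi(\theta)=\operatorname{tr}(W^\top WJ)=0$. For even $d$, Lemmas 1 and 2 show that every zero of $F(\theta)-\beta\theta$ also computes a constant.

## 5 Perturbing the process

The rotor process is exactly symmetric, and we now show that the obstruction persists without exact symmetry. In this section $d=2$ and $\lambda=0$. We describe a process on the annulus $\mathcal X$ by its reward $r'$ and the stationary law $\pi'$ of two consecutive states. We write $\pi$ for this law under the rotor process.

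**Projected fixed points.** Equip pair laws with the weak topology and continuous rewards with the uniform norm.

**Theorem 2.** *For every standard architecture and every $\gamma\in(0,1)$, there is $B_0$ such that the following holds for each finite $B\ge B_0$. In a neighborhood of $(\pi,r)$, no process has a projected fixed point in $\mathcal F_B$. This neighborhood contains finite-state processes whose transition probabilities are all positive.*

The proof is in Appendix B.4.

**Corollary 1.** *On each of these processes, fitted value iteration (1) fails to converge in $L^2$ of the stationary law, from every starting point and for every choice of minimizers.*

*Proof.* The class $\mathcal F_B$ is compact, so a limit $V$ would belong to it. Passing to the limit in $\|V_{n+1}-TV_n\|\le\|f-TV_n\|$ for each $f\in\mathcal F_B$ would make $V$ a projected fixed point. ∎

**TD fixed points.** For TD fixed points with unbounded weights, the weak topology is too coarse. Two steep ReLU neurons can hide a jump between neighboring states of a finite chain, which gives the following result (Appendix B.5).

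**Proposition 1.** *Consider an irreducible process on finitely many distinct points of $\mathbb R^d$, with a nonconstant reward. Every one-hidden-layer ReLU network of width at least two has a nonconstant TD fixed point.*

An infinite state space is therefore necessary in part 1 of Theorem 1. For smooth perturbations, we need a version of Lemma 2 that is uniform in the weights.

A planar network of type (N1) is affine on each cell of an arrangement of $N$ lines, where $N$ depends only on the architecture. Indeed, each neuron adds at most one line per existing cell. With one hidden layer, $N$ can be taken to be the width. From now on, $C$ denotes an absolute constant that may change from line to line.

**Lemma 3.** *If $V:\mathbb R^2\to\mathbb R$ is continuous and affine on each cell of an arrangement of $N\ge1$ lines, then $\mathrm{sd}(V)\le CN^5\|V-\bar V\|$ under the uniform law on $\mathcal X$.*

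The proof is in Appendix B.6. Together with Lemma 1, it bounds the TD update from below on the rotor process:

$$
|W|\,|F(\theta)|\ \ge\ \frac{\gamma\,\mathrm{sd}(V_\theta)^2}{CN^{10}} .
$$

Call a process *$\varepsilon$-close* to the rotor process if $\pi'=(1+\eta)\pi$, with $\|\eta\|_{C^1(\mathcal X^2)}\le\varepsilon$ and $\|r'-r\|_{C^1(\mathcal X)}\le\varepsilon$. Its reward, transitions and stationary law need not have any symmetry.

**Theorem 3.** *Let $\varepsilon\le1/2$. On every $\varepsilon$-close process, every TD fixed point of a network of type (N1), with or without biases, satisfies*

$$
\mathrm{sd}(V_\theta)\le\frac{CN^5\varepsilon}{\gamma(1-\gamma)},
$$

*where the standard deviation is taken under the uniform law.*

The proof is in Appendix B.7. As $\varepsilon\to0$, the true value function tends to the nonconstant $V^*$, while all TD fixed points of a given architecture become constant.

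## 6 Existence and the topology of the invariant set

Networks with an output bias always have a constant TD fixed point. Without biases, the region available to training may contain no fixed point at all. We now determine when this can happen for

$$
V_\theta(x)=\sum_{k=1}^m a_k\,\sigma(w_k\cdot x),\qquad \sigma=\mathrm{ReLU},\quad\sigma'(0)=0.\tag{3}
$$

Homogeneity gives $w_k\cdot F_{w_k}=a_kF_{a_k}$. As for gradient flow [4], the TD flow therefore preserves each *invariant set*

$$
\mathcal H(c)=\{\theta:\ |w_k|^2-a_k^2=c_k\ \text{ for } k=1,\dots,m\}.
$$

Let $l_+$ and $l_-$ count the positive and negative entries of $c$. By [13, Theorem 1], applied with one output, the Poincaré polynomial of $\mathcal H(c)$ is $2^{l_-}(1+t^{d-1})^{l_+}$. Its value at $t=-1$ is the Euler characteristic

$$
\chi(\mathcal H(c))=2^{l_-}\big(1+(-1)^{d-1}\big)^{l_+},
$$

which vanishes exactly when $d$ is even and $l_+\ge1$. Call a process *regular* if its stationary law gives zero mass to every hyperplane.

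**Theorem 4.** *Fix $d\ge2$, $c\in\mathbb R^m$, $\gamma\in(0,1)$ and $\lambda\in[0,1)$. The following are equivalent:*

1. *for every regular process, $\mathcal H(c)$ contains a TD fixed point of (3);*
2. *$\chi(\mathcal H(c))\neq0$.*

The set $\mathcal H(c)$ is not compact, so the Poincaré–Hopf theorem does not apply to it directly. The proof, in Appendix B.8, reduces the problem to a vector field on a sphere.

**Corollary 2.** *On the rotor process with $d$ even, no solution of the TD flow for (3) converges in parameter space if initially $|w_k|>|a_k|$ for at least one $k$.*

*Proof.* Suppose $\theta(t)\to\theta_\infty$, and put $V=V_{\theta_\infty}$. The field $F$ is locally bounded, and $\Omega$ is continuous in $L^2$ by (2). Hence $\frac{d}{dt}\,\theta(t)\cdot\xi(\theta_\infty)\to\Omega(V)$, which forces $\Omega(V)=0$. By Lemmas 1 and 2, $V$ is constant on $\mathcal X$, and by homogeneity it is zero. Conservation of $c_k>0$ gives $w_{k,\infty}\ne0$. Thus $\dot a_k\to\mathbb E[\tilde r\,\sigma(w_{k,\infty}\cdot x)]>0$, a contradiction. ∎

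**Corollary 3.** *Let $d=2$, $\lambda=0$ and $l_+\ge1$. There is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0\gamma(1-\gamma)m^{-5}$, no $\varepsilon$-close process has a TD fixed point in $\mathcal H(c)$.*

*Proof.* In polar coordinates, $V_\theta=\rho f(\phi)$ with $\rho$ and $\phi$ independent under the uniform law. So $\mathrm{Var}(V_\theta)\ge\mathrm{Var}(\rho)\,\mathbb Ef^2\ge\|V_\theta\|^2/C$. At a fixed point, Theorem 3 then gives $\|V_\theta\|\le C\varepsilon_0$. Since $(1+\eta)r'\ge1/4$, the update of $a_k$ is at least $\frac14\mathbb E\sigma(w_k\cdot x)-C\varepsilon_0|w_k|$. For small $\varepsilon_0$, this is positive whenever $w_k\ne0$, and in particular when $c_k>0$. ∎

## 7 Conclusions

On-policy evaluation with a finite neural network need not have a useful fixed point. This can happen even when the chain mixes in a few steps, the discount is arbitrarily small and the network approximates the value function arbitrarily well. The obstruction lies in the fixed-point equations, so it affects every algorithm designed to solve them. General guarantees for neural value estimation must therefore concern approximate solutions, as in [12, 17], or use additional assumptions.

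## 8 Limitations

Our results do not say that TD makes large errors on the rotor process. A wide network may keep moving inside a small neighborhood of $V^*$. The admissible perturbations in Section 5 depend on the architecture, and we have not optimized the exponent in Lemma 3.

The argument needs a trainable, fully connected first layer and $d\ge2$. Lemma 2 does not cover deep GELU networks or normalization layers, and it is false for quadratic activations, which can represent $|y|^2$. Finally, the fixed points supplied by Proposition 1 and Theorem 4 need not be accurate.

## References

[1] A. Agazzi and J. Lu. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. *MSML*, 2021.

[2] D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020.

[3] Q. Cai, Z. Yang, J. D. Lee and Z. Wang. Neural temporal-difference learning converges to global optima. *NeurIPS*, 2019.

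[4] S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

[5] D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *J. Optim. Theory Appl.*, 105, 2000.

[6] M. Fruchart, R. Hanai, P. B. Littlewood and V. Vitelli. Non-reciprocal phase transitions. *Nature*, 592, 2021.

[7] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[8] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.

[9] M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

[10] H. R. Maei, C. Szepesvári, S. Bhatnagar, D. Precup, D. Silver and R. S. Sutton. Convergent temporal-difference learning with arbitrary smooth function approximation. *NeurIPS*, 2009.

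[11] J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

[12] R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 9, 2008.

[13] M. Nurisso, P. Leroy and F. Vaccarino. Topological obstruction to the training of shallow ReLU neural networks. *NeurIPS*, 2024.

[14] H. Settai, T. Kozuno and S. Ito. On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014, 2026.

[15] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

[16] R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.

[17] H. Tian, I. Ch. Paschalidis and A. Olshevsky. On the performance of temporal difference learning with neural networks. *ICLR*, 2023.

[18] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42, 1997.

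[19] K. Zhang. Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory. *J. Neurosci.*, 16, 1996.

[20] B. Zhao, I. Ganev, R. Walters, R. Yu and N. Dehmamy. Symmetries, flat minima, and the conserved quantities of gradient flow. *ICLR*, 2023.

## A Auxiliary lemmas

**Lemma 4.** *For every standard network, $\nabla_\theta V_\theta(x)\cdot\xi(\theta)=DV_\theta(x)$ for Lebesgue-almost every $x$.*

*Proof.* Moving $W$ in the direction $WJ$ and moving $x$ in the direction $Jx$ both change the first pre-activations at the rate $WJx$. For smooth $\sigma$, the chain rule gives the claim.

In case (N1), exclude a suitable finite union of hyperplanes. Near any remaining $x$, each pre-activation is affine and is either nowhere zero or identically zero. In the second case its derivative along $Jx$ vanishes, so the value assigned to $\sigma'(0)$ has no effect. By induction on the layers, the formal chain rule computes the true directional derivative of every neuron. ∎

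**Lemma 5.** *On the rotor process, every standard architecture represents a function $g$ with $\mathrm{Cov}(g,r)\ne0$.*

*Proof.* The radius and direction of $y$ are independent, and the direction is uniform. Hence $\mathrm{Cov}(y_1,r)=0$, while $\mathrm{Cov}(|y_1|,r)$ and $\mathrm{Cov}(y_1^2,r)$ are positive.

We first find a single neuron $g_0$ correlated with $r$. In case (N1), take $g_0=\sigma(y_1)=\frac{1+\alpha}2y_1+\frac{1-\alpha}2|y_1|$. Otherwise, choose $b$ with $\sigma''(b)\ne0$ and take $g_0=\sigma(b+ty_1)$ for small $t\neq0$. Its covariance with $r$ is $\frac{t^2}2\sigma''(b)\,\mathrm{Cov}(y_1^2,r)+O(t^3)\neq0$.

Let $\psi$ be the $(L-1)$-fold composition of $\sigma$, which is the identity if $L=1$. It is smooth near some point $b'$ with $\psi'(b')\ne0$. Using one neuron per layer, the network represents

$$
\psi(b'+sg_0)=\psi(b')+s\psi'(b')g_0+O(s^2),
$$

which is correlated with $r$ for small $s\ne0$. ∎

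## B Proofs

### B.1 Proof of Lemma 1

The transition operator is

$$
Pf(x)=\tfrac12\int_0^\infty e^{-s}f(e^{sJ}x)\,ds+\tfrac12\,\mathbb Ef .
$$

It preserves rotation-invariant functions, so $\tilde r$ and $GV_0$ are invariant. For $k\ne0$, it multiplies $V_k$ by $1/(2(1-ik))$, and therefore

$$
GV_k=\frac{2\kappa}{q-ik}\,V_k .
$$

The $k$-th component of $DV$ is $ikV_k$. Thus $DV$ is orthogonal to invariant functions. It is also orthogonal to $V$, since $\langle V,DV\rangle=\frac12\mathbb E\,D(V^2)=0$. By Parseval's identity,

$$
\Omega(V)=\langle GV,DV\rangle=\sum_{k\ne0}\operatorname{Re}\frac{-2\kappa\,ik}{q-ik}\,\|V_k\|^2=2\kappa\sum_k\frac{k^2}{q^2+k^2}\|V_k\|^2 .
$$

As $0<q\le1$, each fraction with $k\ne0$ is at least $1/2$. This proves (2). The last assertion follows from Lemma 4. ∎

### B.2 Proof of Lemma 2

If $d$ is odd, fix $z$ and absorb it into the first bias. We may therefore assume that $d$ is even and $J^2=-I$, and show that $V=V_\theta$ is constant on $\mathcal X$. In cases (N2) and (N3), analyticity extends the identity $V(e^{sJ}y)=V(y)$ to all of $\mathbb R^d$.

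**Case (N1).** On an open subset of $\mathcal X$ where $V$ has constant gradient $p$, invariance gives $p\cdot Jy=0$ for all $y$ in that subset. Hence $p=0$. Such subsets cover almost all of $\mathcal X$. Since $V$ is Lipschitz and the interior of $\mathcal X$ is connected, $V$ is constant.

**Case (N2).** Each of the four activations extends holomorphically to the half-planes $\pm\operatorname{Re}t>1$. There it satisfies $\sigma(t)=\ell_\pm(t)+o(1)$ as $t\to\infty$ in any sector $|\operatorname{Im}t|\le K|\operatorname{Re}t|$, with $\ell_\pm$ real affine functions. This follows by writing $\sigma$ in terms of $e^{\mp t}$.

For a nonempty open cone $\Gamma\subset\mathbb R^d$ and $R>0$, let

$$
\mathcal S=\{\zeta=y+iv:\ y\in\Gamma,\ |y|>R,\ |v|<|y|\}.
$$

We claim that $\Gamma$ and $R$ can be chosen so that every neuron extends holomorphically to $\mathcal S$ and equals an affine function of $\zeta$ with real coefficients, up to an error that tends to zero uniformly as $|y|\to\infty$.

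Treat the neurons in order. By induction, the next pre-activation is $p\cdot\zeta+b+o(1)$ with $p,b$ real.

- If $p=0$, increase $R$ so that the pre-activation stays in a disk around $b$ on which $\sigma$ is holomorphic. The output is $\sigma(b)+o(1)$.
- If $p\ne0$, shrink $\Gamma$ so that $p\cdot y/|y|$ has constant sign and is bounded away from zero. After increasing $R$, the pre-activation lies in one of the two half-planes and tends to infinity within a sector. The output is $\ell_\pm(p\cdot\zeta+b)+o(1)$.

This proves the claim, so $V(\zeta)=p\cdot\zeta+b+o(1)$ on $\mathcal S$ for some real $p,b$.

Fix $y\in\Gamma$ with $|y|>R$. For all $t\ge0$,

$$
e^{itJ}y=(\cosh t)\,y+i(\sinh t)\,Jy\in\mathcal S .
$$

The map $s\mapsto V(e^{sJ}y)$ is therefore holomorphic on a connected neighborhood of the half-axis $i[0,\infty)$. It is constant for small real $s$, and hence constant throughout. Taking real parts gives

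$$
V(y)=(\cosh t)\,p\cdot y+b+o(1)\qquad(t\to\infty).
$$

Thus $p\cdot y=0$ and $V(y)=b$. The analytic function $V$ is constant on an open set, and so it is constant everywhere.

**Case (N3).** The distributional Fourier transform of $\sigma(w\cdot y+b)$ is supported on $\mathbb Rw$. So the support of $\hat V$ lies in a finite union of lines through the origin. This support is invariant under $e^{sJ}$, and the orbit of a nonzero point is a circle. Hence it is contained in $\{0\}$, and $V$ is a polynomial [7]. Being Lipschitz on $\mathbb R^d$, it is affine. Invariance then makes it constant. ∎

### B.3 Proof of Theorem 1

Both kinds of fixed point satisfy

$$
\langle TV-V,DV\rangle=\langle TV-V,V\rangle=\langle TV-V,1\rangle=0.\tag{4}
$$

For a TD fixed point, the first equation is $F\cdot\xi=0$, and the others follow from $F_a=0$ and $F_{a_0}=0$. For a projected fixed point, differentiate $\|f-TV\|^2$ at $s=0$ along the curves $f=V\circ e^{sJ}$, $f=(1+s)V$ and $f=V+s$, all of which lie in $\mathcal F_\infty$.

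By Lemmas 1 and 2, $V$ does not depend on $y$. The function

$$
\tilde r=\frac{r-\mathbb Er}{q}+\frac{\mathbb Er}{1-\gamma\lambda}
$$

depends only on $y$. Since $y$ and $z$ are independent, $\tilde r$ is orthogonal to $Z=V-\mathbb EV$. As $G$ maps constants to constants, (4) yields

$$
0=\langle TV-V,Z\rangle=\langle GZ,Z\rangle-\|Z\|^2\le-(1-\gamma)\|Z\|^2 .
$$

Thus $V$ is constant, and the last equation of (4) gives $V=\mathbb Er/(1-\gamma)$. This proves part 1.

For part 2, $V$ is again constant, so $TV=r/q+\text{const}$. Take $g$ from Lemma 5. The least-squares fit of $TV$ by functions $\beta_0+\beta_1g$ belongs to $\mathcal F_\infty$ and is strictly closer to $TV$ than any constant. Hence $V$ is not a minimizer, a contradiction. ∎

### B.4 Proof of Theorem 2

Suppose first that $V$ is a projected fixed point in $\mathcal F_B$ for the rotor process. Replacing $W$ by $We^{sJ}$ preserves $|\theta|$, so the first equation of (4) still holds. By Lemmas 1 and 2, $V$ is a constant $v$.

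The class $\mathcal F_B$ contains $sV$ for $0\le s\le1$, so $\langle TV-V,V\rangle\ge0$. Hence $|v|\le\|r\|/(1-\gamma)$. The least-squares fit $\beta_0+\beta_1g$ of $TV=r+\gamma v$ therefore has coefficients bounded independently of $B$. It lies in $\mathcal F_{B_0}$ for some $B_0$ that depends only on $\gamma$ and the architecture. It is strictly closer to $TV$ than $V$ is, which is a contradiction when $B\ge B_0$.

Now fix a finite $B\ge B_0$. Suppose that $(\pi_n,r_n)\to(\pi,r)$ and that each of these processes has a projected fixed point $V_{\theta_n}$ with $|\theta_n|\le B$. Then $\theta_n$ minimizes

$$
\theta\mapsto\int\big(r_n(x)+\gamma V_{\theta_n}(x')-V_\theta(x)\big)^2\,\pi_n(dx,dx')
$$

over $|\theta|\le B$. Indeed, this integral differs from the squared distance in Definition 2 by a conditional variance that does not depend on $\theta$.

Pass to a subsequence with $\theta_n\to\theta_*$. The integrands converge uniformly on $\mathcal X^2$, both at $\theta=\theta_n$ and at any fixed $\theta$. Hence $V_{\theta_*}$ is a projected fixed point for the rotor process, which is impossible. The topology is metrizable, so the required neighborhood exists.

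Finally, partition $\mathcal X$ into finitely many cells of positive measure and small diameter, and map each cell to one of its points. The image of $\pi$ has equal marginals, so it is the pair law of a stationary finite chain. The uniform resets make all its transition probabilities positive. It tends weakly to $\pi$ as the diameters tend to zero. ∎

### B.5 Proof of Proposition 1

Since $r=(I-\gamma\lambda P)\tilde r$ is nonconstant, so is $\tilde r$. Order the states along a direction that separates them. The partial sums of $\mu(x)(\tilde r(x)-\mathbb E\tilde r)$ in this order are not all zero. Hence there is an affine function $h$, vanishing at no state, with $\mathrm{Cov}(\tilde r,\mathbf 1_{h>0})\ne0$.

Let $\mathcal L$ be the space of functions $v+\ell\,\mathbf 1_{h>0}$, with $v\in\mathbb R$ and $\ell$ affine. The map $T$ followed by orthogonal projection onto $\mathcal L$ is a contraction. So some $V=v+\ell\,\mathbf 1_{h>0}$ satisfies $TV-V\perp\mathcal L$. This $V$ is nonconstant, since otherwise orthogonality to $1$ and $\mathbf 1_{h>0}$ would contradict the choice of $h$.

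For large $K$, the functions $Kh+\ell$ and $h$ have the same sign at every state. Then

$$
V=v+\sigma(Kh+\ell)-\sigma(Kh)
$$

on the state space. Set the parameters of all other neurons to zero. Every partial derivative of this network with respect to a parameter belongs to $\mathcal L$, so $F=0$. ∎

### B.6 Proof of Lemma 3

Use polar coordinates $x=\rho\,e(\phi)$, where $e(\phi)=(\cos\phi,\sin\phi)$. On the annulus, $\mu$ is comparable to $d\rho\,d\phi$. Write $\bar V=h(\rho)$ and $U=V-h$.

Let $s=1/n$, where $n=\lceil C_0N^2\rceil$ and $C_0$ is a large absolute constant. Cover $[1,2]$ by the intervals

$$
I_j=[\rho_j,\rho_j+s],\qquad\rho_j=1+js/2,\qquad j=0,\dots,2n-2 .
$$

**Step 1: an affine patch at every radius.** The point $\rho_je(\phi)$ is within distance $3s$ of a given line only if a shifted cosine of $\phi$ lies in an interval of length at most $6s$. Such angles have measure at most $C\sqrt s$. For large $C_0$ we have $CN\sqrt s<2\pi$, so some point $x_j=\rho_je(\phi_j)$ is farther than $3s$ from all the lines.

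The polar box $Q_j=I_j\times[\phi_j,\phi_j+s]$ lies within distance $3s$ of $x_j$, so $V$ is affine on it. Let $p_j$ be its gradient there, and put

$$
v_j=V(x_j),\qquad E_j=\int_{Q_j}U^2\,d\rho\,d\phi .
$$

Almost every point lies in at most two boxes, so $\sum_jE_j\le C\|U\|^2$.

**Step 2: the slope on a patch is small.** For $u$ uniform on $[-s/2,s/2]$, the variables $\cos u$ and $\sin u$ are uncorrelated, and each has variance at least $s^4/C$. On each arc of $Q_j$ with fixed radius, $V$ therefore has variance at least $|p_j|^2s^4/C$, while $h$ is constant. Integrating over the box gives $|p_j|^2s^6\le CE_j$.

On $Q_j$ we have $|h-v_j|\le|U|+3s|p_j|$. Hence

$$
\Delta_j:=\int_{I_j}(h-v_j)^2\,d\rho\le\frac{2E_j+18s^4|p_j|^2}{s}\le Cs^{-3}E_j .
$$

**Step 3: chaining the patches.** Consecutive intervals overlap in length $s/2$, so $(v_{j+1}-v_j)^2\le4s^{-1}(\Delta_j+\Delta_{j+1})$. There are fewer than $2/s$ intervals. By Cauchy–Schwarz,

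$$
\max_j(v_j-v_0)^2\le Cs^{-2}\sum_j\Delta_j .
$$

It follows that

$$
\int_1^2(h-v_0)^2\,d\rho\le Cs^{-2}\sum_j\Delta_j\le Cs^{-5}\|U\|^2 .
$$

Therefore $\mathrm{Var}(V)=\mathrm{Var}(h)+\|U\|^2\le CN^{10}\|U\|^2$. ∎

### B.7 Proof of Theorem 3

Norms, inner products and $P$ refer to the rotor process. Let $V=V_\theta$ be a TD fixed point of the perturbed process, and put $U=V-\bar V$.

The output-layer equations make the perturbed TD error orthogonal to $V$ under the perturbed stationary law $\mu'$. Hence $\|V\|_{L^2(\mu')}\le\|r'\|_{L^2(\mu')}/(1-\gamma)$. The density of $\mu'$ with respect to $\mu$ lies in $[1/2,3/2]$, so

$$
\|V\|\le C/(1-\gamma).\tag{5}
$$

For continuous $f$, define $Hf(x)=\int\eta(x,x')f(x')\,P(x,dx')$. Then

$$
Hf(e^{tJ}x)=\tfrac12\int_t^\infty e^{t-s}\,\eta(e^{tJ}x,e^{sJ}x)\,f(e^{sJ}x)\,ds+\tfrac12\int\eta(e^{tJ}x,x')f(x')\,\mu(dx').
$$

Differentiating at $t=0$ requires no derivative of $f$, and gives the pointwise bound

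$$
|DHf|\le C\varepsilon\,(|f|+P|f|).\tag{6}
$$

In particular, $\omega=H1$ satisfies $|\omega|+|D\omega|\le C\varepsilon$.

By Lemma 4 and $DV=DU$, the fixed-point equation in the direction $\xi(\theta)$ reads

$$
0=\Omega(V)+\langle r'-r+\omega r'+\gamma HV,\ DU\rangle-\langle\omega V,DU\rangle .
$$

Integrate by parts along circles. By (6), the second term is at most $C\varepsilon(1+\|V\|)\|U\|$ in absolute value. For the third,

$$
\langle\omega V,DU\rangle=-\langle\bar V D\omega,U\rangle-\tfrac12\langle UD\omega,U\rangle ,
$$

which is at most $C\varepsilon\|V\|\|U\|$ in absolute value. Lemma 1 and (5) now give

$$
\frac\gamma4\|U\|^2\le\frac{C\varepsilon}{1-\gamma}\|U\| .
$$

Lemma 3 completes the proof. ∎

### B.8 Proof of Theorem 4

**Vanishing Euler characteristic.** Here $d$ is even and some $c_k$ is positive. Consider the rotor process, which is regular. Lemmas 1 and 2 apply to (3), since $\xi$ involves only the first-layer weights. A fixed point is therefore constant on $\mathcal X$, and by homogeneity it is zero. But $w_k\ne0$ and $\tilde r\ge1$, so $F_{a_k}=\mathbb E[\tilde r\,\sigma(w_k\cdot x)]>0$. Hence $\mathcal H(c)$ contains no fixed point.

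**Nonzero Euler characteristic.** Take any regular process. For each $k$ with $c_k\le0$, set $w_k=0$ and $a_k=\sqrt{-c_k}$. These neurons contribute nothing to the output and receive no update. This settles the case $l_+=0$.

Otherwise $d$ is odd. For a unit vector $u$, put $f_u(x)=\sigma(u\cdot x)$.

Suppose first that $\langle\tilde r,f_u\rangle=0$ for some $u$. Set $w_k=\sqrt{c_k}\,u$ and $a_k=0$ whenever $c_k>0$. Then $V_\theta=0$, $F_{w_k}=0$ and $F_{a_k}=\sqrt{c_k}\langle\tilde r,f_u\rangle=0$, as required.

In the remaining case, $f_u\ne0$ in $L^2(\mu)$ for all $u$, so $\langle(I-G)f_u,f_u\rangle\ge(1-\gamma)\|f_u\|^2>0$. Define

$$
M(u)=\frac{\langle\tilde r,f_u\rangle}{\langle(I-G)f_u,f_u\rangle},\qquad
\tau(u)=\mathbb E\Big[\big(\tilde r-M(u)(I-G)f_u\big)\,\mathbf 1_{u\cdot x>0}\;x\Big].
$$

The map $\tau$ is continuous because hyperplanes have zero mass. The choice of $M(u)$ gives $u\cdot\tau(u)=0$. Thus $\tau$ is a continuous tangent vector field on the even-dimensional sphere $S^{d-1}$. By the hairy ball theorem [11], it vanishes at some $u$.

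Choose one index $j$ with $c_j>0$ and solve $a_j\sqrt{c_j+a_j^2}=M(u)$. This is possible because the left side ranges over $\mathbb R$. Set $a_k=0$ for the other indices with $c_k>0$. For every index with $c_k>0$, set $w_k=\sqrt{c_k+a_k^2}\;u$.

Then $\theta\in\mathcal H(c)$ and $V_\theta=M(u)f_u$. For these neurons,

$$
F_{w_k}=a_k\,\tau(u)=0,\qquad F_{a_k}=w_k\cdot\tau(u)=0 .
$$

So $\theta$ is a TD fixed point. ∎
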